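# Hardness of Power Grid Islanding by Node Migration with Five or More Islands

Claude

*Autonomous unpublished manuscript*

**Abstract.** After a severe fault, a power grid can be split into islands, each of which should roughly balance generation and demand. Lo Iudice et al. obtain such islands by letting boundary nodes migrate whenever this narrows the gap between two power imbalances. In this paper, we prove limits on how far this approach and its analysis can be improved, for every fixed number of islands from five upward. Finding a partition in which no node can migrate, and whose imbalances have no larger variance than the initial ones, is PLS-complete. Deciding whether migration attains the ideal average absolute imbalance is PSPACE-complete. With six or more islands, it is PSPACE-hard even to distinguish exact optimality from an error of the largest possible order. These are worst-case results: the nodal powers are integers written in binary, and the grids are sparse but are not required to be planar or of bounded degree.

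## I. Introduction

Intentional controlled islanding contains a disturbance by dividing a grid into connected sections that can run on their own. The sections are often chosen by centralized heuristics, e.g., [2], [3]. Lo Iudice et al. [1] proposed a distributed alternative, in which nodes estimate island imbalances by consensus and migrate one at a time to even them out. They bound the final error under an assumption made at every step of the trajectory, and they observe exact optimality in all their experiments. It is natural to ask whether success can be characterized from the initial data, and whether a different algorithm could always reach a resting point of the rule efficiently.

Without the connectivity requirement, and with positive powers, the rule is local search for load balancing on identical machines. There, local optima are found in polynomial time [4], [5], even when each job is restricted to a subset of the machines [6]. PLS-completeness [7] and exponentially long sequences on two machines [8] are known when several jobs move at once. Single moves suffice for PLS-hardness [9] in Max-Cut [10] and Euclidean clustering [11], but those objectives use weighted edges or high-dimensional data. Here the objective depends on one number per island.

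The closest earlier result is due to Akitaya et al. [12]. They show that deciding whether single-node moves can turn one connected partition into another is PSPACE-complete, even with two parts. Their moves are reversible and need not improve any objective. Under the rule of [1], a move can be undone only after two imbalances have changed order, and every move lowers their variance.

In this paper, we construct five islands whose imbalances keep changing order for as long as a given computation lasts. The migrations perform that computation however they are scheduled. This answers both questions in the negative, under standard complexity assumptions. We borrow the use of leaves to pin nodes from [12], and the encoding of a computation as a walk through the solutions of a formula from [13]. The new ingredient is a cycle of improving migrations that drives the walk.

## II. Preliminaries and problem statement

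*Notation.* Strings in $\{0,1\}^N$ are compared as integers, bit $N$ being the most significant. The bracket $[\cdot]$ is $1$ if its content is true and $0$ otherwise.

*Power grid and islands.* A grid is a connected graph with $n$ nodes. Node $i$ has an integer power $p_i$, written in binary, and $\bar p=\max_i|p_i|$. A *partition* $\Pi$ divides the nodes into $n_\mu$ nonempty connected *islands*.

*Power imbalance.* The imbalance $P_l$ of island $l$ is the sum of its powers. Let $p^*$ be the mean imbalance, and set
$$J=\frac1{n_\mu}\sum_l|P_l|,\qquad J^*=|p^*|,\qquad \Phi=\sum_l(P_l-p^*)^2 .$$
We have $J^*\le J\le n\bar p/n_\mu$, and $J=J^*$ exactly when no two imbalances have opposite signs. If $p^*\ge0$, then
$$J-J^*=\frac2{n_\mu}\sum_l\max(-P_l,0).\tag{1}$$
The guarantee in [1] rests on neighbouring imbalances differing by at most $\bar p$, which implies $J-J^*\le(n_\mu-1)\bar p$.

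*Migration rule.* A node $i$ of island $m$ that is adjacent to island $l$ may migrate there if island $m$ stays nonempty and connected and $\min(P_l,P_m)$ strictly increases [1]. We assume the imbalances are known exactly. The move *transfers* the amount $|p_i|$ from the island $Q$ whose imbalance falls to the island $Q'$ whose imbalance rises. The condition on the minimum is equivalent to
$$0<|p_i|<P_Q-P_{Q'} .\tag{2}$$
The move lowers $\Phi$ by $2|p_i|(P_Q-P_{Q'}-|p_i|)$. A partition is *stable* if no migration is possible. An *execution* is any sequence of migrations from $\Pi(0)$ to a stable partition $\Pi(K)$, whose cost we denote by $J(K)$.

*Problems.* Given a grid and $\Pi(0)$, we consider two tasks.

- **Stabilization:** find, by any method, a stable $\Pi$ with $\Phi(\Pi)\le\Phi(\Pi(0))$.
- **Prediction:** decide whether every execution has $J(K)=J^*$.

*Source of hardness.* Let a Boolean circuit compute $S:\{0,1\}^N\to\{0,1\}^N$, with $S(x)\ge x$ for all $x$ and $S(0)>0$. Call $x$ *active* if $S(x)>x$, and a *solution* if $x$ is active but $S(x)$ is not. Finding a solution is the PLS-complete problem ITER [14], [15, §2.2]. For active $x$, let $x^\dagger$ be the solution reached by iterating $S$ from $x$.

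## III. A grid that iterates a circuit

We associate with $S$ a grid with five working islands $O,A,B,C,D$. The construction has two ingredients:

1. a *control logic*, which uses connectivity to decide which nodes may move;
2. a *driving cycle*, which makes the required moves satisfy (2).

### A. Control logic

Each island $Q$ has a *root* with two pendant leaves, and the root of $O$ is adjacent to all other roots. Any islands beyond the first five consist of these three nodes only, with zero power.

A *mobile node* between two islands is adjacent to their two roots. A *clause of $Q$* is a nonempty set of mobile nodes adjacent to the root of $Q$. We realize it by a new node, adjacent to the members of the set and to a new pendant leaf. There are no other edges. The root of $Q$, its clause nodes and their leaves are the *anchors* of $Q$.

A *configuration* is a partition in which every anchor lies in its own island. With the anchors so placed, the islands are connected exactly when each mobile node lies in one of its two islands and each clause of each $Q$ has a member in $Q$.

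A *switch* $s$ has a partner $Q\in\{A,B,C,D\}$, a direction $Q\to O$ or $O\to Q$, and an integer size $\sigma\ge2$. It consists of two mobile nodes $s^0,s^1$ between $O$ and $Q$, and the clause $\{s^0,s^1\}$ of $Q$. Their powers are $(-1,\sigma-1)$ for direction $Q\to O$, and $(1,1-\sigma)$ for direction $O\to Q$.

The switch has value $0$ if $s^0\in O$, has value $1$ if $s^1\in O$, and is *open* otherwise. It changes by the single-node *steps*
$$0\ \longleftrightarrow\ \text{open}\ \longleftrightarrow\ 1 .$$
The two steps to the right transfer $1$ and $\sigma-1$ in the direction of the switch. Steps to the left undo these transfers.

A *rule* is a Boolean condition on a bounded number of switch values. It may also contain unnegated statements "$g\in O$" about other mobile nodes $g$. To impose it, we write it in conjunctive normal form without tautological clauses. We replace "$s=0$", "$s=1$" and "$g\in O$" by the nodes $s^0$, $s^1$ and $g$, obtaining clauses of $O$.

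These clauses are met exactly when the rule holds for *every* assignment of values to the open switches. Indeed, a clause with no member in $O$ is falsified by some such assignment.

### B. Driving cycle

Let $x'=S(x)$. By the standard dual-rail conversion, we build a circuit of two-input AND and OR gates with inputs $x_i,\bar x_i$. Its wires include the outputs $x'_i,\bar x'_i$, the bit $[x\text{ is active}]$, and bits $\ell_i$ marking the most significant position where $x$ and $x'$ differ. Let $T(x)$ list all wire values.

A *register* has one switch per wire. It is *valid* if it equals $T(x)$ for an active $x$. Validity is a conjunction of rules: $x_i\ne\bar x_i$, each gate is correct, and the activity bit is $1$.

There are $c$ *control switches*, all of size $2$:

- a register $X$ and a six-bit counter, with direction $C\to O$;
- a register $Y$, with direction $O\to C$;
- a *latch* $e$, with direction $O\to D$.

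Put $\eta=2c+3$ and $\lambda_i=1000^i\eta$. For each $i=1,\dots,N$, we add a *cell* of eight switches, with the directions and sizes in Table I. The stages and side directions in the table are used in rule R5 below.

**Table I. The switches of cell $i$, and the side directions.**

| Stage | Direction | Size$/\lambda_i$ | Side directions |
|---|---|---|---|
| 2 | $O\to D$ | 5 | |
| 3 | $A\to O$ | 2 | |
| 4 | | | $A\to O,\ B\to O,\ C\to O,\ O\to D$ |
| 5 | $O\to C$ | 6 | $O\to A,\ O\to C$ |
| 6 | $O\to D$ | 4 | |
| 7 | $B\to O$ | 12 | |
| 8 | $O\to C$ | 12 | $D\to O$ |
| 10 | $O\to D$ | 9 | $O\to B$ |
| 11 | $A\to O$ | 10 | |

Let $\Sigma$ be $\eta$ plus the total size of all switches, and let $W=4\Sigma$. We add three heavy mobile nodes:

- $a$ between $O$ and $A$, with power $-2W$;
- $b$ between $O$ and $B$, with power $-2W$;
- $d$ between $C$ and $D$, with power $2W$.

We also give $D$ the clause $\{d,e^1\}$, so that $e=1$ forces $d\in D$.

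The *levels* of $O,A,B,C,D$ are, in this order,
$$h=\big(1+2[a\in A]+2[b\in B],\ \ 3-2[a\in A],\ \ 3-2[b\in B],\ \ 2[d\in C],\ \ 2[d\in D]\big).$$
Anchors other than roots have zero power. We choose the powers of the five roots so that
$$P_Q=Wh_Q+y_Q .\tag{3}$$
Here $y_Q$ is $\eta\,[Q\in\{O,D\}]$ plus the net amount that the switches have transferred to $Q$, counted from the state in which all have value $0$.

Call a switch step *downhill* if it transfers power to an island of lower level. Since $|y_Q|\le\Sigma$, every downhill step satisfies (2).

### C. Stages and main results

We impose the following rules.

**R1.** The counter shows one of the twelve words of the standard twisted-ring code
$$000000,\ 100000,\ 110000,\ \dots,\ 111111,\ 011111,\ \dots,\ 000001 .$$
These denote the *stages* $11,12,1,\dots,10$, in this order. Two words differ in one bit exactly when their stages are cyclically consecutive.

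**R2.** The *master* register is $X$ in stages 1–7 and $Y$ in stages 8–12. It must be valid. The other register obeys the following conditions.

- $Y$ is unconstrained in stage 1 and zero in stages 2–5. It satisfies $Y\le X$ wire by wire in stage 6, and $Y=X$ in stage 7.
- $X$ is unconstrained in stage 8 and zero in stages 9–11.
- In stage 12, each input wire of $X$ is at most the corresponding output wire of $Y$. Each gate of $X$ is at most the AND or OR, as appropriate, of its predecessors in $X$.

**R3.** We have $a\in O$ outside stages 5–7, and $b\in O$ outside stages 10–11.

**R4.** The latch is $1$ in stages 6–8, unconstrained in stages 5 and 9, and $0$ otherwise.

**R5.** Read $x_i,x'_i,\ell_i$ from the master register. If $x_i=x'_i$, every switch of cell $i$ has this value. Otherwise, each switch of the cell equals $x_i$ before its *release stage*, is unconstrained during it, and equals $x'_i$ afterwards. If $\ell_i=1$, the release stage is the row of the switch in Table I. If $\ell_i=0$, it is the row whose side directions include the direction of the transfer needed to take the switch from $x_i$ to $x'_i$.

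The initial partition is the configuration in stage 1 with $X=T(0)$, $a,b\in O$ and $d\in C$, and with $Y$, $e$ and all cells at $0$. The construction takes polynomial time, and the grid has $O(n)$ edges.

Reading open switches as $0$, every configuration has a stage and a master register $T(x)$. We call $x$ its *label*. The following results are proved in Section V.

**Lemma 1.** *(i) Migrations take configurations to configurations and preserve $x^\dagger$, where $x$ is the label. This holds whatever the nodal powers are.*

*(ii) Every stable configuration is in stage 12, has no open switch, has levels $(1,3,3,2,0)$, and has a solution as its label.*

**Theorem III.1.** *For every fixed $n_\mu\ge5$, Stabilization is PLS-complete.*

**Theorem III.2.** *For every fixed $n_\mu\ge5$, Prediction is PSPACE-complete. The same holds with "some execution" in place of "every execution".*

**Theorem III.3.** *There is an absolute constant $\kappa>0$ such that, for every fixed $n_\mu\ge6$, it is PSPACE-hard to distinguish the following cases:*

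1. *every execution has $J(K)=J^*$;*
2. *every execution has $J(K)-J^*\ge\kappa\,n\bar p/n_\mu$.*

*This holds even for grids that admit a partition with $J=J^*$.*

Hence, for fixed $n_\mu\ge6$ and unless NP = PSPACE, no condition on the initial data that is verifiable in polynomial time can be necessary and sufficient for $J(K)-J^*\le(n_\mu-1)\bar p$. This remains true if the verifier is also given a certificate.

**Remark 1.** Each migration lowers $\Phi$ by at least $2$, so $K\le(n\bar p)^2/2$. Stabilization is therefore polynomial when the powers are polynomially bounded, which is why the reductions use large integers.

**Remark 2.** The experiments in [1] also let nodes of zero power migrate, subject to connectivity. In our grids all such nodes are anchors, so this convention has no effect.

## IV. Numerical illustration

We now follow one cycle in exact arithmetic. The heavy nodes respond to the vector
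$$z=(u,v,w)=(y_O-y_A,\ y_O-y_B,\ y_D-y_C).$$
A unit transfer in direction $A\to O$, $B\to O$, $O\to C$ or $O\to D$ changes $z$ by
$$(2,1,0),\qquad(1,2,0),\qquad(-1,-1,-1),\qquad(-1,-1,1),\tag{4}$$
respectively. Let $\lambda_i\zeta_t$ be the change in $z$ caused by taking the switches of cell $i$ in the rows of Table I up to stage $t$ from $0$ to $1$.

Table II lists $\zeta_t$. It also lists the transfers needed by the control switches, and the levels that Section V shows to hold when these transfers are due.

**Table II. One cycle. Each asterisk is 0 or 2.**

| $t$ | $\zeta_t$ | Levels of $O,A,B,C,D$ | Control task | Counter advance |
|---|---|---|---|---|
| 1 | $(0,0,0)$ | $1,3,3,2,0$ | erase $Y$: $C\to O$ | $C\to O$ |
| 2 | $(-5,-5,5)$ | $1,3,3,2,0$ | | $C\to O$ |
| 3 | $(-1,-3,5)$ | $1,3,3,2,0$ | | $C\to O$ |
| 4 | $(-1,-3,5)$ | $1,3,3,2,0$ | | $C\to O$ |
| 5 | $(-7,-9,-1)$ | $3,1,3,0,2$ | set $e$: $O\to D$ | $O\to C$ |
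| 6 | $(-11,-13,3)$ | $3,1,3,0,2$ | copy $X$ to $Y$: $O\to C$ | $O\to C$ |
| 7 | $(1,11,3)$ | $1,3,3,0,2$ | | $O\to C$ |
| 8 | $(-11,-1,-9)$ | $1,3,3,0,2$ | erase $X$: $O\to C$ | $O\to C$ |
| 9 | $(-11,-1,-9)$ | $1,3,3,0,2$ | clear $e$: $D\to O$ | $O\to C$ |
| 10 | $(-20,-10,0)$ | $3,3,1,\ast,\ast$ | | $O\to C$ |
| 11 | $(0,0,0)$ | $1,3,3,2,0$ | | $C\to O$ |
| 12 | $(0,0,0)$ | $1,3,3,2,0$ | write $X$: $C\to O$ | $C\to O$ |

Switching all of cell $i$ removes $12\lambda_i$ from each of $O,A,B$ and adds $18\lambda_i$ to each of $C,D$. This lowers $\Phi$, since the first group has mean level $7/3$ and the second has mean level $1$. Yet it leaves $z$ exactly unchanged. A much smaller cell can therefore drive the next cycle.

## V. Proof of hardness

*Proof of Lemma 1(i).* In a configuration, a pendant leaf is not adjacent to another island. Removing a root or a clause node would cut a leaf off from the rest of its island. Thus anchors never migrate.

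With open switches read as $0$, a migration changes at most one value, and the rules hold before and after it. Distinct valid registers differ in at least two wires, namely some $x_i$ and $\bar x_i$. The label can therefore change only when the counter moves between stages 7 and 8, or between stages 12 and 1.

In either case the registers satisfy the rules of both stages. In the first case $X=Y$, so the label is unchanged. In the second, $Y=T(x)$ for an active $x$, and $X$ is valid with inputs bounded by the outputs of $Y$. This forces $X=T(S(x))$ with $S(x)$ active, and $S(x)^\dagger=x^\dagger$. ∎

*Proof of Lemma 1(ii).* Fix a stable configuration. Call a switch *free* if the rules hold for all assignments of values to it and to the open switches. A free switch can step toward either value without breaking a clause, except that $e$ needs $d\in D$ to reach $1$. Subject to this exception, stability forbids any downhill step of a free switch.

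**Step 1: open switches.** An open switch is free, and its two possible steps transfer power in opposite directions. Since $h_O$ is odd and $h_C$ is even, no counter or register switch is open. Any other switch can be open only in a stage where it is unconstrained.

Let $t$ be the stage and $x$ the label, and let $j$ be the position with $\ell_j=1$. Then $x_j=0$ and $x'_j=1$. Call the switch of cell $j$ released in stage $t$, if there is one, the *pulse*. It is *pending* if it is $0$ or open.

**Step 2: the value of $z$.** The offsets in (3) contribute $(\eta,\eta,\eta)$ to $z$. By (4), the control switches contribute at most $2c$ in absolute value to each coordinate, and a pending pulse at most $2$. Together these terms lie in $(0,2\eta)^3$.

A cell whose switches share one value contributes nothing. By R5,
$$u,v,w>0\tag{5}$$
in stages 1 and 12, in stage 2 with the pulse pending, and in stage 11 with the pulse at $1$.

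In every stage, the cells above $j$ contribute nothing. A cell $i<j$ has total size $60\lambda_i$, so it contributes at most $120\lambda_i$ in absolute value to each coordinate. Since $2\eta+120\sum_{i<j}\lambda_i<\lambda_j/2$, we get
$$\|z-\lambda_j\zeta\|_\infty<\lambda_j/2,\tag{6}$$
where $\zeta=\zeta_{t-1}$ if a pulse is pending, and $\zeta=\zeta_t$ otherwise. In particular, each nonzero coordinate of $\zeta$ gives the sign of that coordinate of $z$.

**Step 3: the heavy nodes.** In stages 5–7, $b\in O$ and the rules let $a$ move. If $a\in O$, its move transfers $2W$ across the gap $P_A-P_O=2W-u$. If $a\in A$, it transfers $2W$ across $P_O-P_A=2W+u$. The same calculation applies to $b$ with $v$ in stages 10–11, and to $d$ with $w$. Stability and the clause $\{d,e^1\}$ give:

- in stages 5–7, $a\in A$ if $u<0$, and $a\in O$ if $u>0$;
- in stages 10–11, $b\in B$ if $v<0$, and $b\in O$ if $v>0$;
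- $d\in D$ if $w<0$ or $e=1$, and $d\in C$ if $w>0$ and $e=0$.

**Step 4: no pulse is pending.** A pending pulse is free. We check that its next step toward $1$ would satisfy (2), using (5), (6) and Step 3.

- In stage 2, $w>0$ and $e=0$. Thus $h_D=0$, and $O\to D$ is downhill.
- In stage 3, R3 gives $h_A=3$ and $h_O=1$, so $A\to O$ is downhill.
- In stages 5 and 6 we have $u<0$, and in stage 10 we have $v<0$. Thus $h_O=3$, and transfers from $O$ to $C$ or $D$ are downhill.
- In stage 7, $h_B=3\ge h_O$. Hence $P_B-P_O\ge-v>12\lambda_j$, the size of the pulse.
- In stage 8, $e=1$. Thus $h_C=0$, and $O\to C$ is downhill.
- In stage 11, $h_A=3\ge h_O$. Hence $P_A-P_O\ge-u>10\lambda_j$, the size of the pulse.

Each case contradicts stability. So (6) holds with $\zeta=\zeta_t$. Combining it with (5), Step 3, R3 and R4 gives the levels in row $t$ of Table II. In rows 6 and 7, it is the latch that keeps $d$ in $D$.

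**Step 5: the other tasks are complete.** At these levels, every side direction in row $t$ of Table I is downhill. Hence every cell switch released in stage $t$ has reached its value $x'_i$.

The control task in row $t$ of Table II is also downhill. In stages 1, 5, 6, 8 and 9, a switch that has not reached its target is free, and $d\in D$ in stage 5. In these stages we therefore have $Y=0$, $e=1$, $Y=X$, $X=0$ and $e=0$, respectively.

In stage 12, a wire of $X$ that lies strictly below its bound in R2 is free, because raising it cannot lower any other bound. Thus all wires equal their bounds, and $X=T(x')$. In every stage, it follows that no switch is open.

**Step 6: the counter.** Suppose $t\le11$. By Steps 4 and 5, the present values also satisfy R2, R4 and R5 for stage $t+1$. Rule R3 becomes stricter only after stages 7 and 11, where Table II shows that $a,b\in O$. The counter switch leading to stage $t+1$ is therefore free. Its step is downhill by Table II, a contradiction.

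Thus $t=12$. If $x'$ were active, $X=T(x')$ would be valid. Every switch of cell $i$ equals $x'_i$, so all rules of stage 1 would hold, and the counter could again step downhill. Hence $x'$ is not active, and $x$ is a solution. ∎

We now derive the three theorems from Lemma 1.

*Proof of Theorem III.1.* The problem is in PLS. The feasible solutions are the partitions with $\Phi\le\Phi(\Pi(0))$, and each migration lowers $\Phi$.

For hardness, we reweight the anchors so that every feasible solution is a configuration. Let $\Lambda=1+\sum_i|p_i|$ in the grid of Section III, so that $\Phi(\Pi(0))<\Lambda^2$. Put $L=4\Lambda$, and number the non-root anchors $1,\dots,M$.

Add $2^kL$ to the power of anchor $k$, and subtract it from the root of its island. Then add $2^{M+1}L$ to every root. In any configuration, this shifts all imbalances equally. It changes neither $\Phi$ nor the possible migrations.

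Now take any island of any partition, and suppose it contains $\rho$ roots. Then
$$P_l-p^*=L\Big((\rho-1)2^{M+1}+\sum_{k=1}^M\epsilon_k2^k\Big)+\theta,\qquad|\theta|<2\Lambda .$$
Here $\epsilon_k\in\{-1,0,1\}$ is the indicator that the island contains anchor $k$, minus the same indicator for its root.

If $\rho\neq1$ or some $\epsilon_k\ne0$, the highest nonzero term in the parentheses exceeds all lower terms together in absolute value. The parentheses then contain a nonzero integer, so $|P_l-p^*|>2\Lambda$ and the partition is not feasible.

Every feasible partition is thus a configuration, up to renaming the islands. By Lemma 1(ii), the label of any stable one solves ITER. ∎

*Proof of Theorem III.2.* An execution can be guessed step by step in polynomial space. Both versions are in PSPACE, since NPSPACE = PSPACE is closed under complement.

For hardness, take a deterministic polynomial-space machine deciding a PSPACE-complete language, together with an input. Write $x=(f,\tau,\gamma)$, with fields in decreasing significance. Here $f=x_N$ is a flag, $\tau$ is a time counter long enough not to overflow during the computation, and $\gamma$ encodes the tape, head and state.

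Set $S(0)=(0,1,\gamma_{\rm initial})$. For $\tau$ neither zero nor maximal, set
$$S(0,\tau,\gamma)=\begin{cases}(0,\tau+1,\operatorname{next}(\gamma))&\text{if }\gamma\text{ is not halting},\\(1,\tau,\gamma)&\text{if }\gamma\text{ is accepting}.\end{cases}$$
All other strings, including malformed ones, are fixed by $S$. Then $x'=S(0^\dagger)$ has $x'_N=1$ exactly when the machine accepts.

By Lemma 1, every execution ends in stage 12 with label $0^\dagger$ and levels $(1,3,3,2,0)$. By (3), R4 and R5,
$$P_D=\eta+18\sum_i\lambda_ix'_i,\qquad P_O,P_A,P_B,P_C\ge3\Sigma>18\lambda_N .$$
Subtract $18\lambda_N$ from each of the five working roots. This leaves the executions unchanged, as no other island exchanges nodes. The final imbalances of $O,A,B,C$ stay positive, and that of $D$ is nonnegative exactly when $x'_N=1$.

Hence every execution has $J(K)=J^*$ if the machine accepts, and none does otherwise. ∎

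*Proof of Theorem III.3.* Use the grid of Section III for the circuit just defined, and call its sixth island $E$. Let $R$ be its number of nodes, and let $q=1+\sum_i|p_i|$.

Add $R$ mobile *generators* of power $q$ between $O$ and $E$, initially in $O$. For each of them, impose the rule that it lies in $O$ unless
$$\text{the stage is 12 and wire }x'_N\text{ of }Y\text{ equals }1.\tag{7}$$
Then attach further leaves to the roots:

- $R$ leaves of power $-q$ in $E$;
- one leaf of power $q$ in $O$;
- $R+1$ leaves of power $q$ in each of $A,B,C,D$.

The new grid has $n=O(R)$ and $\bar p=q$, and Lemma 1(i) still applies. When all generators are in $O$, the five working imbalances are shifted equally and the new clauses are met. The old nodes then have the same possible migrations as before.

In any configuration with all generators in $E$, we have $P_E=0$ and no negative imbalance, so $J=J^*$. Such a configuration exists for every input: take stage 12 with label $(0,1,\gamma)$, where $\gamma$ is accepting.

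Suppose the machine rejects. Condition (7) would make the label a solution with a flagged successor. By Lemma 1(i), that solution would be $0^\dagger$, which is impossible. Hence no generator ever moves, and $P_E=-Rq$. The five working imbalances each exceed $Rq$, so (1) gives
$$J(K)-J^*=\frac{2Rq}{n_\mu}\ge\kappa\,\frac{n\bar p}{n_\mu}$$
for an absolute constant $\kappa>0$.

Suppose the machine accepts, and consider the end of an execution. We claim that (7) holds for every assignment of values to the open switches. If all generators are in $O$, this follows from Lemma 1. If one is in $E$, it follows from the rule for that generator.

So no clause keeps a generator in $O$. If one remained there, we would have $P_O>q$ and $P_E\le-q$, and it could migrate by (2). All generators are therefore in $E$, and $J(K)=J^*$. ∎

## VI. Conclusions

We showed that node migration among five islands can carry out any polynomial-space computation, whatever order the nodes move in. As a result, predicting its success is PSPACE-complete, and with a sixth island even the largest possible order of error is PSPACE-hard to rule out. Replacing the migration process by a centralized method does not remove the difficulty, since finding a stable partition with no larger variance than the initial one is PLS-complete.

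Our grids use large integer powers and nodes of high degree, so the results are consistent with the good benchmark behaviour reported in [1]. They do not cover planar or bounded-degree grids, or the search for a stable partition with no requirement on its variance.
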